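# A Sharp Penalty Threshold for ADMM in $L_1/L_2$-Based Poissonian Image Restoration

Claude

*Autonomous unpublished manuscript*

**Abstract** Chowdhury, Wang and Lou restore Poissonian images by applying the alternating direction method of multipliers (ADMM) to an $L_1/L_2$ model on the gradient. They prove that a subsequence converges if the split denominator $\|g^k\|_2$ stays away from zero and the penalty $\rho$ is large enough. We study the same iteration, with exact subproblem solutions, for nonzero nonnegative data and any operator $A$ with $A\mathbf 1>0$. We prove that the whole sequence converges to a stationary point whenever $\liminf_k\rho\|g^k\|_2^2>2\sqrt s$, where $s$ eventually bounds the number of nonzero gradient entries. The constant $2$ is optimal on every instance in which no constant image maximizes the likelihood over the box and the best constant is interior to the box. On such instances, every large $\rho$ admits a nonstationary orbit of period two. Finally, if no constant image maximizes the likelihood over the box, a safeguard that acts finitely often gives convergence from any start with $g^0\ne0$, with no hypothesis on the iterates.

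**Keywords** Poisson noise · $L_1/L_2$ regularization · Nonconvex ADMM · Penalty threshold · Periodic orbit

**Mathematics Subject Classification** 65K10 · 90C26 · 94A08

## 1 Introduction

In microscopy, astronomy and emission tomography, an image is measured by counting photons. The counts $f$ follow a Poisson law with mean $Au$, where $u$ is the unknown image and $A$ describes the instrument. The natural misfit is therefore $\langle\mathbf 1,Au\rangle-\langle f,\ln Au\rangle$ [2, 3]. Its gradient is not Lipschitz continuous, and detectors with a zero count contribute no curvature.

The misfit is usually paired with a regularizer such as total variation [4]. A scale-invariant alternative is the ratio $\|Du\|_1/\|Du\|_2$, where $D$ is the discrete gradient. It was introduced in [5] and developed in [6, 7]. Wang, Tao, Nagy and Lou [6] replaced the denominator by $\|g\|_2$ and enforced $g=Du$ by ADMM. Chowdhury, Wang and Lou [1] carried this scheme over to Poisson noise.

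The main result of [1], Theorem 1, assumes that

- (A1) $A$ is entrywise nonnegative and $A\mathbf 1=\mathbf 1$;
- (A2) the null spaces of $A$ and $D$ meet trivially;
- (A3) $\|g^k\|_2\ge\epsilon>0$ for all $k$.

It concludes that a subsequence converges to a stationary point if $\rho$ is sufficiently large. The proof needs every count to be positive. For $N$ pixels with peak value $b_2$ and fidelity weight $\beta$, it also needs $\rho$ to be at least of order $Nb_2^2/(\beta\epsilon^4\min_if_i)$. Moreover, $\epsilon$ is a property of a sequence that itself depends on $\rho$. The least-squares results in [6, 7] are subsequential as well, and convergence of the whole sequence is left open in [6, Remark 4.9 of the arXiv version].

Other algorithms for $L_1/L_2$ models have been analyzed through the Kurdyka–Łojasiewicz (KL) property [8–11]. Zhang, Chen, Li and Zhou [11] keep the denominator of a proximal method away from zero by assuming a low initial objective value, an idea that we use in Sect. 4.2. General results on nonconvex ADMM such as [12, 13] do not allow the nonsmooth coupling $\|Du\|_1/\|g\|_2$. The closest in aim is the work of Themelis and Patrinos [13], who give tight penalty bounds and adaptive penalty rules for separable problems with one Lipschitz-differentiable term. Applied formally to $a/\|g\|_2$ with $a$ frozen, their bound suggests $\rho>2a/\|g\|_2^3$. The difficulty here is that $a=\|Du\|_1$ changes at every step.

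We prove three results. All assume $f\ge0$, $f\neq0$, $A\mathbf 1>0$ and exactly solved subproblems.

1. For the unmodified ADMM, the condition
$$\liminf_{k\to\infty}\rho\|g^k\|_2^2>2\limsup_{k\to\infty}\sqrt{\|Du^k\|_0}\tag{1}$$
implies that the whole sequence converges to a stationary point (Theorem 1). Here $\|\cdot\|_0$ counts nonzero entries. Under (A3), every $\rho>2\sqrt{2N}/\epsilon^2$ qualifies. This bound does not involve $\beta$, $A$, $f$ or the box, and zero counts are allowed.
2. Suppose that no constant image maximizes the likelihood over the box. Then a safeguard that doubles $\rho$ and restarts finitely often removes every hypothesis on the iterates (Theorem 2).
3. Suppose in addition that the best constant is interior to the box. Then the constant $2$ in (1) cannot be lowered, and every large $\rho$ admits an orbit that satisfies (A3) and has no stationary cluster point (Theorem 3). Thus "sufficiently large" in [1] cannot be determined from the data alone.

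The main tool is a correction of the augmented Lagrangian that decreases all the way down to the threshold (1).

Section 2 fixes the model and the notation. Section 3 describes the iteration and the safeguard, and Sect. 4 proves their convergence. Section 5 constructs the periodic orbits, and Sect. 6 concludes.

## 2 Preliminaries

An $m\times n$ image, with $m,n\ge3$, is a vector in $\mathbb R^N$, where $N=mn$. The operator $D:\mathbb R^N\to\mathbb R^{2N}$ takes periodic forward differences in both directions. Its null space is spanned by the all-one vector $\mathbf 1$. We write $\|\cdot\|$ for the Euclidean norm and $e_i$ for the $i$-th unit vector. Products and quotients of vectors are entrywise.

Fix $\beta>0$ and $0\le b_1<b_2<\infty$. Define
$$H(u)=\beta\langle\mathbf 1,Au\rangle-\beta\langle f,\ln Au\rangle\quad\text{if }u\in[b_1,b_2]^N\text{ and }Au\ge0,$$
and $H(u)=+\infty$ otherwise, with the conventions $\ln0=-\infty$ and $0\ln 0=0$. The model of [1] is
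$$\min_u\ F(u):=\frac{\|Du\|_1}{\|Du\|}+H(u),\tag{2}$$
where we set $F=+\infty$ on constant images. We use two assumptions on the data.

- **(B1)** $f\ge0$, $f\ne0$, and every entry of $A\mathbf 1$ is positive.
- **(B2)** No constant image minimizes $H$.

Assumption (B1) is in force throughout. Under it, $H$ is proper, convex, lower semicontinuous, and continuous relative to its domain. Assumption (B2) is used only where stated.

A nonconstant image $u$ is *stationary* if there are $p\in\partial\|D\cdot\|_1(u)$ and $h\in\partial H(u)$ with
$$\frac{p}{\|Du\|}-\frac{\|Du\|_1}{\|Du\|^3}D^TDu+h=0.\tag{3}$$
This is the KKT system of the split problem in [1], with $g$ and the multiplier eliminated. Since $\langle p,u-c\mathbf 1\rangle=\|Du\|_1$, equation (3) implies
$$\langle h,u-c\mathbf 1\rangle=0\quad\text{for all }c\in\mathbb R.\tag{4}$$

The following lemma combines [14, Theorem 2.9] with the KL property of definable functions [15]. Here $\partial$ denotes the limiting subdifferential.

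**Lemma 1** [14, 15] *Let $V$ be proper, lower semicontinuous and definable in the o-minimal structure $\mathbb R_{\exp}$. Suppose that there are $c_1,c_2>0$ such that, for all large $k$,*
$$V(w^{k+1})\le V(w^k)-c_1\|w^{k+1}-w^k\|^2,\qquad \operatorname{dist}(0,\partial V(w^{k+1}))\le c_2\|w^{k+1}-w^k\|.$$
*If a subsequence satisfies $w^{k_j}\to w^*$ and $V(w^{k_j})\to V(w^*)<\infty$, then $w^k\to w^*$ and $\sum_k\|w^{k+1}-w^k\|<\infty$.*

## 3 Proposed Method

For $w=(u,g,t)$ with $g\ne0$, the augmented Lagrangian is
$$\mathcal L(u,g,t)=\frac{\|Du\|_1}{\|g\|}+H(u)+\rho\langle t,Du-g\rangle+\frac\rho2\|Du-g\|^2 .$$
One ADMM step of [1, 6] maps $w$ to $w^+=(u^+,g^+,t^+)$, where
$$u^+=\arg\min\mathcal L(\cdot,g,t),\qquad g^+\in\arg\min\mathcal L(u^+,\cdot,t),\qquad t^+=t+Du^+-g^+.\tag{5}$$

*The $u$-subproblem.* Let $Z=\operatorname{diag}(\sqrt f)A$. Let $\bar q$ bound the entries of $Au$ on the box, and put $c_H=\beta/(2\bar q^2)$. Then $H-c_H\|Z\cdot\|^2$ is convex. By (B1), $Z\mathbf 1\ne0$, so the quadratic form $\|D\cdot\|^2+\|Z\cdot\|^2$ is positive definite. Hence $u^+$ exists, is unique, and satisfies
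$$\mathcal L(u^+,g,t)\le\mathcal L(u,g,t)-\frac\rho2\|D(u^+-u)\|^2-c_H\|Z(u^+-u)\|^2.\tag{6}$$

*The $g$-subproblem.* Its solution is known [5]. Put $a=\|Du^+\|_1$ and $v=Du^++t$. If $v\ne0$, then $g^+$ is the positive multiple of $v$ whose norm $r$ solves
$$r-\frac{a}{\rho r^2}=\|v\|.\tag{7}$$
If $v=0$, then $g^+$ is any vector of norm $(a/\rho)^{1/3}$. Thus $g^+=0$ only when $v=0$ and $a=0$, in which case (5) cannot be continued. In every other case,
$$t^+=-\frac{\|Du^+\|_1}{\rho\|g^+\|^3}\,g^+,\qquad \|Du^++t\|=\|g^+\|-\|t^+\|.\tag{8}$$
We call $w$ *aligned* if $H(u)<\infty$, $g\ne0$ and $t=-\|Du\|_1\,g/(\rho\|g\|^3)$. By (8), every $w^+$ with $g^+\ne0$ is aligned.

*The safeguard.* The best constant image is $c_*\mathbf 1$, where $c_*>0$ is the projection of $\langle\mathbf 1,f\rangle/\langle\mathbf 1,A\mathbf 1\rangle$ onto $[b_1,b_2]$. The misfit is smooth near $c_*\mathbf 1$. With $h_*=\beta A^T\big(\mathbf 1-f/(c_*A\mathbf 1)\big)$, convexity gives
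$$H(u)\ge H(c_*\mathbf 1)+\langle h_*,u-c_*\mathbf 1\rangle\quad\text{for all }u.\tag{9}$$
Under (B2), some $u$ in the box has $H(u)<H(c_*\mathbf 1)$. By (9), $(h_*)_i(u_i-c_*)<0$ for some $i$, so a small feasible change of pixel $i$ lowers $H$. A backtracking search on that pixel yields
$$\hat u=c_*\mathbf 1+\hat\alpha e_i,\qquad \delta:=H(c_*\mathbf 1)-H(\hat u)>0,\qquad F(\hat u)=2+H(\hat u).\tag{10}$$
The last identity holds because $De_i$ has exactly four nonzero entries, each equal to $\pm1$.

**Algorithm 1** (safeguarded ADMM)

Choose $w^0$ with $g^0\ne0$, a penalty $\rho=\rho_0>0$, and $\Gamma>2$. For $k=0,1,\dots$:

1. Compute $w^{k+1}$ from $w^k$ by (5).
2. If $\rho\|g^{k+1}\|^2<\Gamma\sqrt{2N}$, perform a *reset*:
   - replace $\rho$ by $2\rho$;
   - if $F(u^{k+1})>F(\hat u)$, replace $u^{k+1}$ by $\hat u$;
   - set $g^{k+1}=Du^{k+1}$ and $t^{k+1}=-\|g^{k+1}\|_1\,g^{k+1}/(\rho\|g^{k+1}\|^3)$.

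After a reset, $F(u^{k+1})$ is finite and so $g^{k+1}\neq0$. The algorithm is therefore always well defined.

## 4 Convergence Analysis

The analysis rests on the merit function
$$V(u,g,t)=\mathcal L(u,g,t)+\frac\rho8\left(\frac{\|Du\|^2}{\|g\|}-\|g\|\right)^2.\tag{11}$$
The added term compares the lengths of $Du$ and $g$ and ignores the angle between them.

### 4.1 Fixed Penalty

In Lemmas 2 and 4, the numbers $\epsilon>0$, $\nu>0$ and $s\in\mathbb N$ satisfy
$$\frac{\sqrt s}{\rho\epsilon^2}\le\nu<\frac12.\tag{12}$$
We use the scaled quantities
$$x=\frac{Du}{\epsilon},\qquad r=\frac{\|g\|}{\epsilon},\qquad \tau=\frac{\|t\|}{\epsilon},\qquad\theta=\frac g{\|g\|},\qquad J=\frac{\|\cdot\|_1}{\rho\epsilon^2},$$
with a superscript $+$ for those of $w^+$. An aligned triple satisfies $t=-\epsilon\tau\theta$ and $J(x)=\tau r^2$. The inequality $\|v\|_1-\|v'\|_1\le\langle\operatorname{sign}v,v-v'\rangle$ gives
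$$|J(v)-J(v')|\le\nu\|v-v'\|\quad\text{whenever }\|v\|_0,\|v'\|_0\le s.\tag{13}$$

**Lemma 2** (multiplier bound) *If $\|Du^+\|_0\le s$ and $\|g^+\|\ge\epsilon$, then*
$$\tau^+-\nu\le\frac{\nu}{1+\nu}(\tau-\nu).$$

*Proof* By (8), $\|x^+\|\le r^+-\tau^++\tau$. Hence (13) gives $\tau^+(r^+)^2=J(x^+)\le\nu(r^+-\tau^++\tau)$, and so
$$\tau^+\le\nu\,\frac{r^++\tau}{(r^+)^2+\nu}\le\nu\,\frac{1+\tau}{1+\nu}.$$
The second inequality is equivalent to $(r^+-1)\big(r^+-\nu+\tau(r^++1)\big)\ge0$, which holds because $r^+\ge1$. Subtracting $\nu$ proves the claim. $\square$

**Lemma 3** (radial inequality) *Let $r,r^+\ge1$ and $\tau,\tau^+\in[0,\frac12]$. Put*
$$y=r^+-r,\qquad T=\tau^+-\tau,\qquad \lambda=1-\frac{T}{2r^+},\qquad U=r^+\tau^+-r\tau.$$
*Then*
$$\tfrac12(y+\lambda T)^2+T^2\le 2rr^+U^2+y^2.\tag{14}$$

*Proof* Let $S=|T|\le\frac12$ and $Y=|y|$, and let $Q$ be the right side of (14) minus the left side. We have $|\lambda-1|\le S/2\le\frac14$ and
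$$U=rT+\tau^+y=r^+T+\tau y.$$

*Case $Ty\ge0$.* Here $|U|\ge\max\{r,r^+\}S\ge(1+Y)S$ and $rr^+\ge1+Y$. Thus $2rr^+U^2\ge2S^2+6YS^2$. Since $|y+\lambda T|\le Y+S+S^2/2$, we get
$$Q\ge\tfrac12(Y-S)^2+\tfrac{11}2YS^2-\tfrac12S^3-\tfrac18S^4\ge\tfrac12(Y-S)^2+\tfrac{11}2YS^2-\tfrac9{16}S^3.$$
If $Y\ge S/8$, the second term on the right is at least $\frac{11}{16}S^3$. Otherwise the first is at least $\frac{49}{128}S^2\ge\frac{49}{64}S^3$. In both cases $Q\ge0$.

*Case $Ty<0$.* Here $|y+\lambda T|=|Y-\lambda S|$ and $|U|\ge S-Y/2$. If $Y\ge2S$, the left side of (14) is at most $\frac34Y^2$. If $Y<2S$, then
$$Q\ge2\big(S-\tfrac Y2\big)^2+Y^2-\tfrac12(Y-\lambda S)^2-S^2=\Big(Y-\big(1-\tfrac\lambda2\big)S\Big)^2+\lambda\big(1-\tfrac{3\lambda}4\big)S^2.$$
This is nonnegative because $\frac34\le\lambda\le\frac54$. $\square$

**Lemma 4** (sufficient decrease) *Let $w$ be aligned and let $w^+$ be given by (5). Suppose that both triples satisfy*
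$$\|Du\|_0\le s,\qquad\epsilon\le\|g\|\le R,\qquad\|t\|\le\nu\epsilon.$$
*Then $V(w^+)\le V(w)-c_1\|w^+-w\|^2$, where $c_1>0$ depends only on the problem data and on $\rho,\epsilon,\nu,R$.*

*Proof* Keep the notation of Lemma 3, and put
$$z=r^+-\tau^+,\qquad\gamma=1-\langle\theta,\theta^+\rangle,\qquad W=rr^+\Big\|\frac{x^+}{r^+}-\frac xr\Big\|^2,$$
$$\mu=\frac{\|x\|^2}{r}-r,\qquad\sigma=r-2\tau.$$
Define $\mu^+$ and $\sigma^+$ in the same way. Since $\sigma,\sigma^+\ge1-2\nu$ and $z\ge\frac12$,
$$\Lambda:=rz-2\tau\tau^+=\sigma z+2\tau\sigma^+\ge\tfrac12(1-2\nu).$$

*Step 1: the change of $V$.* Substituting $Du^+-g^+=t^+-t$ into $\mathcal L$ gives
$$\begin{aligned}\frac{\mathcal L(w^+)-\mathcal L(u^+,g,t)}{\rho\epsilon^2}={}&J(x^+)\Big(\frac1{r^+}-\frac1r\Big)+\tau^+\langle\theta^+,r^+\theta^+-r\theta\rangle\\&+\|\tau^+\theta^+-\tau\theta\|^2-\tfrac12\|r^+\theta^+-r\theta\|^2.\end{aligned}$$
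As $J(x^+)=\tau^+(r^+)^2$, the first two terms add up to $-\tau^+y^2/r+\tau^+r\gamma$. The two squared norms equal $T^2+2\tau\tau^+\gamma$ and $y^2+2rr^+\gamma$. Therefore
$$\frac{\mathcal L(w^+)-\mathcal L(u^+,g,t)}{\rho\epsilon^2}=T^2-\Big(\frac12+\frac{\tau^+}r\Big)y^2-\Lambda\gamma.\tag{15}$$
Expanding $W$ gives the identity
$$\|x^+-x\|^2=W+y^2+y(\mu^+-\mu).\tag{16}$$
Set
$$E=\frac{V(w^+)-V(w)+c_H\|Z(u^+-u)\|^2}{\rho\epsilon^2}.$$
The added term in (11) equals $\rho\epsilon^2\mu^2/8$. Combining (6), (15) and (16), and completing squares, we obtain
$$E\le-\tfrac12W-\Big(1+\frac{\tau^+}r\Big)y^2+T^2-\Lambda\gamma+\tfrac18(\mu^+-2y)^2-\tfrac18(\mu-2y)^2.\tag{17}$$
The multiplier update reads $x^+=z\theta^++\tau\theta$, so $\|x^+\|^2=(r^+-T)^2-2z\tau\gamma$. With $\omega=z\tau\gamma/r^+\ge0$ and $B=y+\lambda T$, this gives
$$\mu^+=-2\lambda T-2\omega,\qquad\tfrac18(\mu^+-2y)^2=\tfrac12B^2+\omega\big(B+\tfrac\omega2\big).\tag{18}$$

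*Step 2: the radial terms.* We have $U=J(x^+/r^+)-J(x/r)$, so (13) gives $rr^+U^2\le\nu^2W$. By Lemma 3,
$$\tfrac12B^2+T^2\le2\nu^2W+y^2.\tag{19}$$

*Step 3: the angular terms.* By (13), the arithmetic–geometric mean inequality and (18),
$$2\tau^+\le2J(x^+)\le\|x^+\|\le r^++\tfrac12\mu^+=r^+-\lambda T-\omega.$$
Thus $\omega\le\sigma^+-\lambda T$. We also have $y\le r^+-1\le\sigma^+$ and $\lambda T\le T\le\frac12-\tau\le\frac12\sigma$. Hence
$$B+\tfrac\omega2\le y+\tfrac12\lambda T+\tfrac12\sigma^+\le\tfrac14\sigma+\tfrac32\sigma^+.$$
Using $\tau/r^+\le\frac12$ and $z/r^+\le1$, we conclude that
$$\omega\big(B+\tfrac\omega2\big)\le\gamma\big(\tfrac18\sigma z+\tfrac32\tau\sigma^+\big)\le\tfrac34\Lambda\gamma.\tag{20}$$

*Step 4: conclusion.* Inserting (18)–(20) into (17) yields
$$E\le-\big(\tfrac12-2\nu^2\big)W-\frac{\tau^+}{r}y^2-\tfrac14\Lambda\gamma.$$
Since $\|x^+\|_1\ge\|x^+\|\ge z-\tau\ge1-2\nu$, we have $\tau^+\ge(1-2\nu)/(\rho R^2)$. Thus $V(w)-V(w^+)$ is at least a fixed positive multiple of
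$$W+y^2+\gamma+\|Z(u^+-u)\|^2.$$

It remains to see that this quantity controls $\|w^+-w\|^2$. The identity
$$x^+-x=r^+\Big(\frac{x^+}{r^+}-\frac xr\Big)+\frac yr\,x$$
and the boundedness of the box control $D(u^+-u)$. Together with $Z(u^+-u)$, this controls $u^+-u$. Next, $\|g^+-g\|^2=\epsilon^2(y^2+2rr^+\gamma)$. Finally, $\|t^+-t\|^2=\epsilon^2(T^2+2\tau\tau^+\gamma)$, and $|T|\le|U|+|y|/2\le(\sqrt W+|y|)/2$. $\square$

**Lemma 5** (subgradient bound) *If $\|g\|,\|g^+\|\in[\epsilon,R]$, then $\operatorname{dist}(0,\partial V(w^+))\le c_2\|w^+-w\|$, where $c_2$ depends only on the problem data and on $\rho,\epsilon,R$.*

*Proof* We follow [1, Lemma 3] and account for the added term. Optimality of $u^+$ provides $p^+\in\partial\|D\cdot\|_1(u^+)$ and $h^+\in\partial H(u^+)$ with
$$\frac{p^+}{\|g\|}+h^++\rho D^T(t+Du^+-g)=0.\tag{21}$$
In $V$, replace $\|D\cdot\|_1$ and $H$ by their affine minorants at $u^+$ with slopes $p^+$ and $h^+$. The result is a smooth minorant of $V$ that touches it at $w^+$, so its gradient there belongs to $\partial V(w^+)$.

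Write $\Delta g=g^+-g$ and $\Delta t=t^+-t$. By (8) and (21), the part of this gradient that comes from $\mathcal L$ is
$$\Big(\big(\|g^+\|^{-1}-\|g\|^{-1}\big)p^++\rho D^T(\Delta t-\Delta g),\ -\rho\Delta t,\ \rho\Delta t\Big).$$
It obeys the required bound because $\|p^+\|\le\|D\|\sqrt{2N}$. The remaining part is $\frac\rho4M\nabla M$, where $M(u,g)=\|Du\|^2/\|g\|-\|g\|$. Here $\nabla M$ is bounded, and
$$|M(u^+,g^+)|\le\frac{\|Du^+\|+\|g^+\|}{\|g^+\|}\,\|\Delta t\|.\qquad\square$$

**Theorem 1** *Assume (B1). Let $\{w^k\}$ be an infinite sequence generated by (5) with a fixed $\rho>0$, and suppose that (1) holds. Then*
$$\sum_k\|w^{k+1}-w^k\|<\infty,$$
*and $w^k$ converges to a triple $(u^*,g^*,t^*)$ in which $g^*=Du^*\ne0$ and $u^*$ is stationary. In particular, this holds if $\|g^k\|\ge\epsilon$ for all large $k$ and $\rho>2\sqrt{2N}/\epsilon^2$.*

*Proof* Let $s=\limsup_k\|Du^k\|_0$. These numbers are integers, so $\|Du^k\|_0\le s$ for large $k$. By (1), there are $\epsilon>0$ and $\nu_0\in(0,\frac12)$ such that $\sqrt s/(\rho\epsilon^2)\le\nu_0$ and $\|g^k\|\ge\epsilon$ for large $k$.

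Lemma 2, applied with $\nu_0$, gives $\limsup_k\|t^k\|\le\nu_0\epsilon$. Fix $\nu\in(\nu_0,\frac12)$. Then $\|t^k\|\le\nu\epsilon$ for large $k$. Since $u^{k+1}$ lies in the box and $g^{k+1}=Du^{k+1}+t^k-t^{k+1}$, the sequence $\{w^k\}$ is bounded. Lemmas 4 and 5 therefore apply for all large $k$, with constants independent of $k$.

Redefine $V$ as $+\infty$ where $\|g\|<\epsilon/2$. This changes nothing near the tail of the sequence, and makes $V$ proper, lower semicontinuous and definable in $\mathbb R_{\exp}$. Take a convergent subsequence $w^{k_j}\to w^*$. Since $V(w^k)$ is eventually nonincreasing, $H(u^{k_j})$ is bounded above, and so $H(u^*)<\infty$. Continuity of $H$ on its domain gives $V(w^{k_j})\to V(w^*)$. Lemma 1 now yields finite length and $w^k\to w^*$.

The multiplier update gives $g^*=Du^*$, and (8) gives $\rho t^*=-\|Du^*\|_1Du^*/\|Du^*\|^3$. In (21) the vectors $p^+$ are bounded, hence so are the vectors $h^+$. Both subdifferentials have closed graphs, so passing to the limit along a subsequence gives (3). $\square$

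**Remark 1** The proof also applies to the box-constrained least-squares model of [6] whenever $A\mathbf 1\neq0$. In that case take $H=\frac\beta2\|A\cdot-f\|^2$ on the box, $Z=A$ and $c_H=\beta/2$.

### 4.2 Safeguarded Penalty

In this subsection we assume (B2). We show that the single-pixel image $\hat u$ has a lower objective value than all nearly constant images, whatever the value of $\beta$. Let $D^\dagger$ be the pseudoinverse of $D$, and put
$$K=\sqrt{2N},\qquad\epsilon=\frac{\delta}{8\|h_*\|\,\|D^\dagger\|},\qquad\Theta=F(\hat u)-\min H,$$
$$\bar\rho=\epsilon^{-2}\max\Big\{4K,\ \Gamma K,\ \frac{K(K+8)}\delta,\ \Theta\Big\}.\tag{22}$$

**Lemma 6** *Every image satisfies $\|Du\|_1\ge2\|Du\|$. If $H(u)\le H(\hat u)+\delta/2$, then $\|Du\|\ge4\epsilon$.*

*Proof* We first check that a nonempty proper set of pixels has at least four boundary edges. Call a row or column *mixed* if it meets both the set and its complement. By periodicity, each mixed line contains at least two boundary edges, so it suffices to find two mixed lines. If no row is mixed, then all columns are. If exactly one row is mixed, it differs from another row in some column, and that column is mixed.

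Integrating over the level sets of $u$ now gives $\|Du\|_1\ge4(\max u-\min u)\ge4\|Du\|_\infty$. Hence
$$\|Du\|^2\le\|Du\|_1\|Du\|_\infty\le\tfrac14\|Du\|_1^2.$$

For the second claim, let $\bar c\in[b_1,b_2]$ be the mean of $u$. Optimality of $c_*$ gives $\langle h_*,(\bar c-c_*)\mathbf 1\rangle\ge0$, and $u-\bar c\mathbf 1=D^\dagger Du$. By (9) and (10),
$$-\delta/2\ge H(u)-H(c_*\mathbf 1)\ge-\|h_*\|\,\|D^\dagger\|\,\|Du\|.\qquad\square$$

**Lemma 7** *Let $\rho\ge\bar\rho$. Let $w^0$ be aligned, with $g^0=Du^0$ and $F(u^0)\le F(\hat u)$. Then the iterates of (5) are well defined and satisfy $\|g^k\|\ge3\epsilon$ for all $k$.*

*Proof* Take $s=2N$ and $\nu=K/(\rho\epsilon^2)\le\frac14$, so that (12) holds. We show by induction that
$$\|g^k\|\ge3\epsilon,\qquad\|t^k\|\le\nu\epsilon,\qquad V(w^k)\le F(\hat u).\tag{23}$$
By Lemma 6, $H(u^0)\le F(\hat u)-2=H(\hat u)$, and therefore $\|g^0\|\ge4\epsilon$. Also $\|t^0\|\le K/(\rho\|g^0\|)\le\nu\epsilon$ and $V(w^0)=F(u^0)$. So (23) holds for $k=0$.

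Suppose that $w=w^k$ satisfies (23). By (6),
$$F(\hat u)\ge\mathcal L(u^+,g,t)\ge\min H+\frac\rho2\|Du^++t-g\|^2-\frac\rho2\|t\|^2.$$
Thus $\|Du^++t-g\|^2\le2\Theta/\rho+\nu^2\epsilon^2\le4\epsilon^2$, and $\|Du^++t\|\ge\epsilon$. It follows that $g^+\ne0$, and (8) gives $\|g^+\|\ge\epsilon$. Lemma 2 now gives $\|t^+\|\le\nu\epsilon$, and Lemma 4 gives $V(w^+)\le F(\hat u)$.

It remains to improve the bound on $g^+$. We have $\|Du^+-g^+\|=\|t^+-t\|\le2\nu\epsilon$. By Lemma 6,
$$2+H(\hat u)\ge\mathcal L(w^+)\ge H(u^+)+\frac{2\|Du^+\|}{\|g^+\|}-\frac\rho2\|t^+\|^2\ge H(u^+)+2-4\nu-\frac{K\nu}2.$$
By (22), $(4+K/2)\nu\le\delta/2$. Lemma 6 then gives $\|Du^+\|\ge4\epsilon$, so $\|g^+\|\ge4\epsilon-2\nu\epsilon\ge3\epsilon$. $\square$

**Theorem 2** *Assume (B1) and (B2). For every $w^0$ with $g^0\ne0$, every $\rho_0>0$ and every $\Gamma>2$, Algorithm 1 performs at most*
$$\max\{1,\lceil\log_2(\bar\rho/\rho_0)\rceil\}$$
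*resets. Its iterates have finite length, and $u^k$ converges to a nonconstant stationary point of (2).*

*Proof* A reset produces an aligned triple with $g=Du$ and $F(u)\le F(\hat u)$. If the new penalty is at least $\bar\rho$, Lemma 7 gives $\rho\|g^k\|^2\ge9\rho\epsilon^2>\Gamma K$ at all later steps, so no further reset occurs. This proves the bound on the number of resets.

Eventually, then, the algorithm coincides with (5) for a fixed $\rho$, and $\rho\|g^k\|^2\ge\Gamma\sqrt{2N}$. Since $\Gamma>2$, condition (1) holds and Theorem 1 applies. $\square$

**Remark 2** Assumption (B2) cannot be dropped. Suppose that $c_*\mathbf 1$ is the unique minimizer of $H$, as happens when $A=I$ and $f$ is constant. By (4) and convexity, a stationary point $u$ would satisfy $H(u)\le H(c_*\mathbf 1)$. Hence no nonconstant stationary point exists.

## 5 Sharpness of the Threshold

Just below the threshold (1), the variable $g$ can oscillate forever around a fixed nonstationary image.

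**Theorem 3** *Assume (B1), (B2) and $b_1<c_*<b_2$. For every sufficiently large $\rho$, the iteration (5) has an orbit of period two such that:*

1. *$u^k=u_\rho$ for all $k$, where $\|Du_\rho\|_0=4$ and $u_\rho$ is not stationary;*
2. *$\|g^k\|=r_\rho>0$ for all $k$;*
3. *$\rho r_\rho^2\to4=2\sqrt{\|Du_\rho\|_0}$ as $\rho\to\infty$.*

*Consequently, for these data, Theorem 1 fails if the constant $2$ in (1) is replaced by any smaller number.*

*Proof* *Construction.* Since $c_*$ is interior, $H$ is smooth near $c_*\mathbf 1$ and $\langle h_*,\mathbf 1\rangle=0$. By (B2), there are a pixel $i$ and a sign $\eta$ with $\eta(h_*)_i<0$. The function $c\mapsto H(c\mathbf 1)$ has second derivative $\beta\langle\mathbf 1,f\rangle/c^2>0$. The implicit function theorem therefore gives a smooth function $c(\alpha)$ with $c(0)=c_*$ such that
$$u=c(\alpha)\mathbf 1+\alpha\eta e_i\quad\text{and}\quad h=\nabla H(u)\quad\text{satisfy}\quad\langle h,\mathbf 1\rangle=0.$$
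Put $b=b(\alpha)=-\eta h_i$, which is smooth and positive near $\alpha=0$. A second application of the implicit function theorem gives a smooth function $r=r(\alpha)$ with
$$r\sqrt{1-rb/4}=2\alpha,\qquad r(0)=0,\qquad r'(0)=2.$$

Let $\alpha>0$ be small and put $d=\eta De_i$. Then $Du=\alpha d$ and $\|d\|_1=\|d\|^2=4$. Choose any $\xi\perp d$ with $\|\xi\|^2=r^2-4\alpha^2=r^3b/4$, and set
$$\rho=\frac{8\alpha}{r^3},\qquad g_\pm=\alpha d\pm\xi,\qquad t_\pm=-\tfrac12g_\pm.$$
Then $\|g_\pm\|=r$. We claim that (5) maps $(u,g_\pm,t_\pm)$ to $(u,g_\mp,t_\mp)$.

*The $u$-step.* The subproblem is strongly convex. By (21), its solution is $u$ provided that $D^Td+v_\pm\in\partial\|D\cdot\|_1(u)$, where
$$v_\pm=\Big(\frac{\rho r\alpha}2-1\Big)D^Td\pm\frac32\rho rD^T\xi-rh=-\frac{rb}4D^Td\pm\frac32\rho rD^T\xi-rh.$$
This subdifferential consists of the vectors $D^T(d+q)$ with $\|q\|_\infty\le1$ and $q=0$ on the support of $d$. The grid stays connected when pixel $i$ is removed. Hence the vectors $D^Tq$ contain a neighborhood of $0$, independent of $\alpha$, in the subspace
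$$\mathcal Z=\{v:\ v_i=0,\ \langle v,\mathbf 1\rangle=0\}.$$
We have $\langle v_\pm,\mathbf 1\rangle=0$ and $\langle v_\pm,\eta e_i\rangle=-rb+rb=0$, so $v_\pm\in\mathcal Z$. Moreover, $\rho r\|\xi\|=4\alpha\sqrt{b/r}\le2\sqrt{br}$, so $v_\pm\to0$ as $\alpha\to0$. The inclusion therefore holds for all $\alpha$ in some interval $(0,\alpha_0]$.

*The $g$- and $t$-steps.* We have $Du+t_\pm=\frac12g_\mp$ and $\|Du\|_1/\rho=r^3/2$. Thus $r$ solves (7), which gives $g^+=g_\mp$. Then $t^+=\frac12g_\mp-g_\mp=t_\mp$, and the claim follows. The period is two because $\xi\ne0$.

*Conclusion.* Since $\langle h,u-c(\alpha)\mathbf 1\rangle=-\alpha b\ne0$, identity (4) shows that $u$ is not stationary. The function $\alpha\mapsto8\alpha/r(\alpha)^3$ is continuous on $(0,\alpha_0]$ and tends to infinity as $\alpha\to0$. It therefore takes every large value $\rho$, and the corresponding $\alpha$ tends to zero as $\rho\to\infty$. Finally, $\rho r^2=8\alpha/r\to4$. $\square$

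These orbits satisfy (A3), and the data may be chosen to satisfy (A1), (A2) and $f>0$. Thus [1, Theorem 1] must be read with a penalty bound that depends on the sequence.

**Remark 3** The coarser bound $2\sqrt{2N}/\epsilon^2$ is also optimal over all data when $m$ and $n$ are even. Let $A=I$, let $\chi$ be the $\pm1$ checkerboard, and let $u=c\mathbf 1+\alpha\chi$ be interior to the box, with $\alpha>0$. Then
$$\|Du\|_1=4N\alpha,\qquad\|Du\|^2=8N\alpha^2,\qquad D^T\operatorname{sign}(Du)=4\chi,\qquad D^TDu=8\alpha\chi.$$
Take a small nonzero constant vector $\xi\in\mathbb R^{2N}$, so that $D^T\xi=0$, and set
$$r^2=\|Du\|^2+\|\xi\|^2,\qquad\rho=\frac{2\|Du\|_1}{r^3},\qquad f=u\Big(\mathbf 1+\frac{4\|\xi\|^2}{\beta r^3}\chi\Big)>0.$$
With $g_\pm=Du\pm\xi$ and $t_\pm=-g_\pm/2$, equation (21) holds for $u^+=u$, $p^+=4\chi$ and $h^+=\nabla H(u)=-4\|\xi\|^2\chi/r^3$. The other two steps are as above, so this is an orbit of period two. The image $u$ violates (4), and $\rho r^2\to2\sqrt{2N}$ as $\xi\to0$.

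## 6 Conclusion

Under (B1), the ADMM of [1] converges as a whole sequence once the explicit condition (1) holds. Under (B2), finitely many resets enforce this condition, which removes the assumed lower bound on the denominator. If the best constant image is also interior to the box, the constant $2$ in (1) is optimal, and arbitrarily large fixed penalties admit nonconvergent orbits.

Optimality refers to the constant: we do not claim that (1) is necessary for an individual sequence to converge, and the case of equality is not decided. The limits are stationary points and need not be global minimizers. As in [1], the analysis assumes that the $u$-subproblem is solved exactly.
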